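# Learning Evaluation Functions from Unfinished Walks on Hidden Absorbing Markov Chains: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a game lasts up to $H$ moves on average, that we may watch only its first $L$ moves, and that different positions can look alike. How many games must we watch to predict the outcome? We study this question for absorbing Markov chains with a known number $n$ of hidden states, terminal values in $[-1,1]$, and expected absorption time at most $H\ge2$ from every state. Let $\kappa=\max\{1,nH/L\}$. With $N$ walks of length $L\ge 2n-1$, the minimax mean squared error is $\min\{1,\kappa^{4n-3}/N\}$, up to factors that are exponential in $n$ and independent of $H$, $L$ and $N$. An incremental method attains this rate. If the characteristic polynomial of the chain is supplied, the exponent is $2n-1$.

The exponent $4n-3$ also governs a much larger task, up to logarithms: learning the law of the complete game under every strategy of a partially observable process. Here the horizon bound must be known and hold for all strategies. The error bound also depends on the number of observations and, when there are several actions, exponentially on $L$. The main tool is a stable Cayley–Hamilton theorem for products of non-commuting matrices. It needs no assumption on rank, mixing or observability.

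## 1 Introduction

Many outcomes arrive too late to be waited for. A game may be interrupted, a robot may be reset after a fixed time, and an experiment may be much shorter than the effect it is meant to measure. One attraction of temporal difference (TD) learning [13] is that it can use such unfinished walks, by substituting a later prediction for the missing outcome. This substitution relies on seeing the state. When different states look alike, TD(0) can converge to the wrong answer [12]. Looking further ahead helps (see [2] for a statistical analysis with function approximation), but the length of the walk limits how far one can look.

Gurvits, Lin and Hanson [3, Section 3.3.4] found another way to use short walks. In their general class TD($C_{tk}$), they took the coefficients from the characteristic polynomial of the transition matrix. By the Cayley–Hamilton theorem the method is unbiased, although its look-ahead does not depend on the absorption time. They considered observable states, but the identity they used survives when states are hidden. They named two drawbacks: the polynomial has to be known, and the second moment of the error can be large. This leaves a basic question. Can outcomes be learned from unfinished walks with no knowledge of the transition matrix, and what is the least possible error?

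In this paper we determine how that error depends on the horizon. The chain has $n$ non-absorbing states, terminal values in $[-1,1]$, and expected absorption time at most $H\ge2$ from each state. The learner knows $n$ and sees $N$ walks cut off after $L$ steps. Put $\kappa=\max\{1,nH/L\}$.

In the first part (Section 3), we give a direct method which learns its own coefficients. For $L\ge2n-1$ its mean squared error is at most $C^n\kappa^{4n-3}/N$, where $C$ is an absolute constant. In the second part (Section 4), we show that no method has a smaller exponent, and that shorter walks do not determine the answer. When the polynomial is known, the optimal exponent is $2n-1$, and it is attained by the method of [3] with suitably spaced look-aheads. Thus the large second moment is unavoidable, and ignorance of the polynomial roughly squares it.

In the third part (Section 5), we allow actions and noisy observations, and assume the horizon bound under every strategy. If two such processes are $\delta$-close in total variation on walks of length $L\ge 2n-1$ under all strategies, we prove that they are $3(270\kappa)^{2n-1}\delta$-close on complete walks. A refinement shows that the whole process can be learned with the exponent $4n-3$, up to logarithms. In particular, for fixed $n$ and fixed action and observation sets, a nearly optimal strategy can be learned from random walks of length $2n-1$ whose number is polynomial in $H$.

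Two limitations should be kept in mind. Our upper and lower bounds differ by factors exponential in $n$, so it is the exponent of $\kappa$ that is exact. Also, the estimator of Section 5 uses maximum likelihood and a known $H$, and we give no efficient algorithm for it.

The closest classical result is that two $n$-state stochastic machines which agree exactly for $2n-1$ steps agree forever [1, 10]. It gives no bound when the agreement is approximate. Quantitative results for hidden Markov models [5] and partially observable control [9] are polynomial in $n$, but they depend on singular values which can be zero. Short windows suffice without such assumptions for predicting the next observation on average [11], which is a different task from predicting a distant outcome. The lower bound for control that is exponential in the horizon [7] lets the number of states grow with the horizon.

Several of our techniques have precedents. For a single matrix, extrapolation inequalities belong to Turán's power sum method [15]. Fitting a recurrence to data is Prony's method, and fitting a filter under control of its norm is an idea of Juditsky and Nemirovski [6]. Our lower bound uses moment matching, as in the theory of finite mixtures [4]. We are not aware of earlier versions of Theorems 2–5.

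## 2 Notations and Basic Facts

Figure 1 lists the notation. The letter $C$ denotes an absolute constant which may change from line to line.

| Symbol | Meaning |
|---|---|
| $n$ | number of non-absorbing states |
| $Q$ | transition probabilities among these states |
| $u$ | initial distribution, a row vector |
| $s(t)$ | state at time $t$ |
| $X_i$ | what the learner sees in state $i$; the $X_i$ need not be distinct |
| $T,\ z$ | absorption time and terminal value, $z\in[-1,1]$ |
| $V^*$ | column vector of expected terminal values |
| $v$ | $uV^*=E(z)$ |
| $H$ | a bound on $E(T)$ from every state, $H\ge2$ |
| $L,\ N$ | length and number of the walks |
| $m,\ \kappa$ | $m=\lfloor L/(2n-1)\rfloor$ and $\kappa=\max\{1,nH/L\}$ |
| $\mathbf 1$ | column vector of ones |

*Figure 1: Notations.*

The walks are independent. Each shows $X_{s(0)},X_{s(1)},\dots$ until time $L$ or absorption, and it shows $T$ and $z$ if $T\le L$. The best evaluation function that can be expressed in the given representation is
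$$\bar V(x)=E(z\mid X_{s(0)}=x).$$
When the $X_i$ are distinct, it agrees with $V^*$ on the starting states. The *risk* of an estimate $\hat V$ is
$$E\sum_x prob(X_{s(0)}=x)\,\big(\hat V(x)-\bar V(x)\big)^2 .$$
The *minimax risk* is the least worst-case risk over all chains with the given $n$ and $H$. Chains with fewer states are included, since unreachable states may be added.

Unless stated otherwise, $L\ge2n-1$, so that $m\ge L/(4n)$. Let $W=Q^m$ have eigenvalues $\lambda_1,\dots,\lambda_n$. By the Perron–Frobenius theorem we may take $\lambda_1=\rho$, the spectral radius. Define
$$S_k=prob(T>km),\qquad F_k=E\big(z\,1_{\{T\le km\}}\big),\qquad q=prob\big(T\le(2n-1)m\big).$$

> 1. $S_k=uW^k\mathbf 1$ and $F_k=v-uW^kV^*$.
> 2. $|1-\lambda_i|\ge1-\rho\ge1/(5\kappa)$ for every $i$.
> 3. $q\le 2n^2\max_i|1-\lambda_i|$.

*Figure 2: Basic facts.*

Fact 1 is the Markov property. For Fact 2, the vector $h$ of expected absorption times satisfies $Qh=h-\mathbf 1\le(1-1/H)h$. Hence $\rho\le(1-1/H)^m\le(1+m/H)^{-1}$, and $1/(1-\rho)\le1+H/m\le5\kappa$. For Fact 3, the probability of absorption within $m$ steps from state $i$ is at most
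$$1-W_{ii}\le tr(I-W)\le n\max_j|1-\lambda_j|.$$
Summing over $2n-1$ periods gives the claim.

## 3 A Cayley–Hamilton Method That Learns Its Coefficients

In this section we estimate the single number $v$. The function $\bar V$ will be obtained by sorting the walks according to $X_{s(0)}$.

### 3.1 Extrapolation Operators

Let $\hat S_k$ and $\hat F_k$ be the sample averages corresponding to $S_k$ and $F_k$.

**Definition 1** *For $c=(c_0,\dots,c_n)$ with $\sum_kc_k=1$, the extrapolated outcome is $\langle c,\hat F\rangle=\sum_{k=0}^nc_k\hat F_k$. The test matrix $M$ has columns indexed by $k=0,\dots,n$. For each $t=0,\dots,n-1$ it has the two rows*
$$(S_{t+k})_k\qquad\text{and}\qquad(F_{t+k}-F_k)_k .$$
*Its sample version is $\hat M$.*

In the language of [3], $\langle c,\hat F\rangle$ is the average update at $w=0$, with one constant feature and $C_{0,km}=c_k$ for $k\ge1$.

Let $p$ be the characteristic polynomial of $W$, and let $\tilde p(y)=p(y)/(y-\rho)=\sum_{t<n}\tilde p_ty^t$. Let $c^*$ be the coefficient vector of $p/p(1)$, and put
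$$\Gamma=\sum_t|\tilde p_t|\,/\,\tilde p(1)\ \ge1 .$$

**Lemma 1** *We have $\langle c^*,F\rangle=v$ and $Mc^*=0$. Moreover,*
$$\Gamma\le(10\kappa)^{n-1},\qquad\|c^*\|_1\le(10\kappa)^n,\qquad q\,\|c^*\|_1^2\le4n^2(10\kappa)^{2n-1}.\tag{1}$$

**Proof:** The identities follow from Fact 1 and $p(W)=0$. The $\ell_1$ norm of the coefficients is submultiplicative, and $(y-\lambda_i)/(1-\lambda_i)$ has norm at most $2/|1-\lambda_i|\le10\kappa$. This gives the first two bounds. With $g=\max_i|1-\lambda_i|$, it also gives $\|c^*\|_1\le(10\kappa)^{n-1}\cdot 2/g$. The third bound follows from $q\le2n^2g$ and $1/g\le5\kappa$. □

**Corollary 1** *If the characteristic polynomial of $Q$ is known, then $\langle c^*,\hat F\rangle$ is an unbiased estimate of $v$ with variance at most $4n^2(10\kappa)^{2n-1}/N$.*

**Proof:** The eigenvalues of $Q$ determine $c^*$. The contribution of one walk is bounded by $\|c^*\|_1$, and it vanishes outside an event of probability $q$. □

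When $c^*$ is unknown, we must show that any $c$ which nearly passes the test $Mc=0$ has small bias. Positivity lets us use an identity of degree $n-1$ here, which saves a factor $\kappa$.

**Lemma 2** *There is $\xi\in[-1,1]$ such that $\tilde p(W)(V^*-\xi\mathbf 1)=0$.*

**Proof:** Since $p(W)=0$, the adjugate of $yI-W$ is obtained by substituting $W$ for $y'$ in the polynomial $(p(y)-p(y'))/(y-y')$. At $y=\rho$ this gives $\tilde p(W)=adj(\rho I-W)$.

This matrix is nonnegative, being the limit of $p(y)(yI-W)^{-1}$ as $y\downarrow\rho$. Its rank is at most one, because $\rho I-W$ is singular. So all its rows are multiples of one probability vector $\ell$. Take $\xi=\ell V^*$. □

**Lemma 3** *If $\sum_kc_k=1$, then $|\langle c,F\rangle-v|\le\sqrt2\,\Gamma\,\|Mc\|_2$.*

**Proof:** Let $y=\sum_kc_kuW^k$. Then $v-\langle c,F\rangle=yV^*$. The two entries of $Mc$ with index $t$ are $a_t=yW^t\mathbf 1$ and $b_t=yV^*-yW^tV^*$. By Lemma 2,
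$$\sum_{t<n}\tilde p_t(b_t+\xi a_t)=\tilde p(1)\,yV^*-y\,\tilde p(W)(V^*-\xi\mathbf 1)=\tilde p(1)\,yV^* .$$
Finally, $|b_t+\xi a_t|\le\sqrt2\|Mc\|_2$. □

### 3.2 The Method and Its Error

> **Method:** After each walk, update the averages $\hat S_k$ and $\hat F_k$ for $0\le k\le2n-1$. Let $J$ be the number of walks absorbed by time $(2n-1)m$, and let $\tau=(J+1)/N^2$. Choose
> $$\hat c=\arg\min\Big\{\|\hat Mc\|_2^2+\tau\|c\|_2^2:\ \sum_kc_k=1\Big\}.$$
> The prediction $\hat v$ is $\langle\hat c,\hat F\rangle$, clipped to $[-1,1]$.

*Figure 3: The Cayley–Hamilton method with learned coefficients.*

The minimizer is proportional to $(\hat M^T\hat M+\tau I)^{-1}\mathbf 1$. The method keeps $O(n)$ running averages and solves one linear system of order $n+1$ when a prediction is wanted. It does not use $H$.

**Theorem 1** *For $L\ge2n-1$, the method of Figure 3 satisfies*
$$E(\hat v-v)^2\le Cn^4\,\Gamma^2\|c^*\|_1^2\Big(\frac qN+\frac1{N^2}\Big).\tag{2}$$
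*It also satisfies $E(\hat v-v)^2\le C^n\kappa^{4n-3}/N$.*

**Proof:** Let $\eta^2$ be the sum of the squares of all entries of $\hat M-M$ and of $(\hat F_k-F_k)_{k\le n}$. There are at most $6n^2$ entries. Since $Mc^*=0$, the choice of $\hat c$ gives
$$\|\hat M\hat c\|_2^2+\tau\|\hat c\|_2^2\le(\eta^2+\tau)\|c^*\|_2^2 .$$
Lemma 3 and $\Gamma\ge1$ give $|\hat v-v|\le3\Gamma(\|\hat M\hat c\|_2+\eta\|\hat c\|_2)$. By the Cauchy–Schwarz inequality,
$$(\hat v-v)^2\le9\Gamma^2(1+\eta^2/\tau)(\eta^2+\tau)\|c^*\|_2^2\le18\,\Gamma^2\|c^*\|_1^2\,(\tau+\eta^4/\tau).\tag{3}$$

Put $\mu=Nq$, so that $E(\tau)=(\mu+1)/N^2$. Each entry counted in $\eta$ has the form $D/N$, where $D$ is the sum of $N$ independent copies of $Y-E(Y)$ and $|Y|\le1_{\{T\le(2n-1)m\}}$. Hence $E(D^4)\le3\mu^2+4\mu$ and $|D|\le J+\mu$. The Chernoff bound gives $prob(J<\mu/2)\le e^{-\mu/8}$. Splitting on this event,
$$E\Big(\frac{D^4}{J+1}\Big)\le\frac{3\mu^2+4\mu}{1+\mu/2}+(2\mu)^4e^{-\mu/8}\le C(\mu+1).$$
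Thus $E(\eta^4/\tau)\le Cn^4(\mu+1)/N^2$, and (2) follows from (3).

By (1), the right side of (2) is at most $C^n(\kappa^{4n-3}/N+\kappa^{4n-2}/N^2)$. This proves the last claim for $N\ge\kappa$. For $N<\kappa$ it follows from $|\hat v-v|\le2$. □

## 4 The Price of Premature Termination

We now construct two chains which have different values but are almost indistinguishable for $L$ steps. Both start in every state with probability $1/n$, so the difficulty does not come from states that are never visited. In this section any $L\ge1$ is allowed.

Let $r$ be either $n-1$ or $2n-2$. For $j=1,\dots,r$ put
$$\gamma_j=\frac j{rH},\qquad\beta_j=(-1)^j\binom rj,\qquad\varphi(t)=1+\sum_{j=1}^r\beta_j(1-\gamma_j)^t .$$

**Lemma 4** *Let $T$ be geometric on $\{1,2,\dots\}$ with mean $H$. Then $0\le\varphi(t)\le1$ for integers $t\ge0$, and $\varphi(t)=0$ for $t<r$. Moreover,*
$$E\,\varphi(T-1)\ge9^{-r},\qquad E\big(\varphi(T-1)^b\,1_{\{T\le L\}}\big)\le n\,2^{br}\kappa^{-(br+1)}\quad(b=1,2).\tag{4}$$

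**Proof:** If $n=1$, then $r=0$ and $\varphi=1$, and the claims are immediate. Let $n\ge2$.

Let $G$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\gamma_1,\dots,\gamma_r$. With $w=(1-y)/y$, partial fractions give
$$E(y^G)=\prod_j\frac{\gamma_j}{\gamma_j+w}=-\sum_j\beta_j\frac{\gamma_j}{\gamma_j+w}.$$
Hence $\varphi(t)=prob(G\le t)$, which proves the first two claims. At $y=1-1/H$ we have $w\le2/H$, so
$$E\,\varphi(T-1)=E(y^G)\ge\prod_j\frac j{3r}\ge(3e)^{-r}\ge9^{-r}.$$

There are $\binom tr$ tuples of $r$ positive integers with sum at most $t$. Therefore $\varphi(t)\le\binom tr\prod_j\gamma_j\le(t/(rH))^r$. If $\kappa>1$, then $prob(T\le L)\le L/H=n/\kappa$. Also $\varphi(t)\le(2/\kappa)^r$ for $t\le L$, since $r\ge n/2$. This proves the last bound, which is trivial when $\kappa=1$. □

A *star chain* has one hub, numbered $0$, and $n-1$ leaves with distinct numbers in $\{1,\dots,r\}$. All states look alike, and $u$ is uniform. In state $i$ the chain is absorbed with probability $1/H$, and the terminal value is then $\pm1$ with mean $g_i$. If the chain is not absorbed, the hub stays where it is, while leaf $j$ moves to the hub with probability $\gamma_j$ and otherwise stays. Thus $T$ is geometric with mean $H$, and
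$$E(z\mid T=t+1)=g_0+\frac1n\sum_{\text{leaves }j}(g_j-g_0)(1-\gamma_j)^t.\tag{5}$$

**Proposition 1** *For $0<\alpha\le1/(4n2^r)$ there are two star chains, with all $|g_i|\le1/2$, whose functions (5) differ by $\alpha\varphi(t)$. If $r=n-1$, they have the same matrix $Q$.*

**Proof:** The first chain has leaves $1,\dots,n-1$, with $g_0=\alpha$ and $g_j=\alpha(1+n\beta_j)$. If $r=n-1$, the second has the same leaves and all $g_i=0$. If $r=2n-2$, the second has leaves $n,\dots,2n-2$, with $g_0=0$ and $g_j=-\alpha n\beta_j$. Substitute in (5) and use $|\beta_j|\le2^r$. □

**Theorem 2** *Let $n,N\ge1$ and $H\ge2$, and let $\mathcal R$ be the minimax risk of Section 2.*

1. *If $L\ge2n-1$, then*
$$C^{-n}\min\Big\{1,\frac{\kappa^{4n-3}}N\Big\}\le\mathcal R\le C^n\min\Big\{1,\frac{\kappa^{4n-3}}N\Big\}.$$
2. *If $L\ge2n-1$ and the learner is given the characteristic polynomial of $Q$, the same bounds hold with exponent $2n-1$.*
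3. *If $1\le L\le2n-2$ and the polynomial is not given, then $\mathcal R\ge C^{-n}$ for every $N$.*

**Proof:** *Upper bounds.* Let $N_x$ be the number of walks with $X_{s(0)}=x$. Apply Theorem 1, or the clipped estimate of Corollary 1, to these walks. Predict $0$ if $N_x=0$. Let $K\ge1$ be $C^n\kappa^{4n-3}$ or $C^n\kappa^{2n-1}$, respectively.

Given $N_x$, the mean squared error at $x$ is at most $2K/(N_x+1)$. Since $N_x$ is binomial,
$$prob(X_{s(0)}=x)\,E\big(1/(N_x+1)\big)\le1/N.$$
There are at most $n$ values of $x$, so the risk is at most $\min\{4,2nK/N\}$.

*Lower bounds.* Take the chains of Proposition 1. By (4), their values differ by at least $\alpha9^{-r}$. The Kullback–Leibler divergence between two $\pm1$ variables with means $a,b\in[-1/2,1/2]$ is at most $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. Both chains have the same law of $T$. So the divergence between the two samples is at most
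$$\tfrac43N\alpha^2\,n4^r\kappa^{-(2r+1)}.$$
This is below $1/2$ if we choose
$$\alpha^2=\min\Big\{\frac1{(4n2^r)^2},\ \frac{\kappa^{2r+1}}{3n4^rN}\Big\}.$$

We use Le Cam's two-point bound with Pinsker's inequality [14, Chapter 2]. It says that if two samples have divergence at most $1/2$ and their parameters differ by $g$, then every estimate has mean squared error at least $g^2/16$ under one of them. Hence $\mathcal R\ge\alpha^281^{-r}/16$. Taking $r=2n-2$ proves part 1, and taking $r=n-1$ proves part 2.

For part 3, take $r=2n-2$ and $\alpha=1/(4n2^r)$. Since $\varphi(T-1)=0$ whenever $T\le L$, the two samples have the same law. □

## 5 Predicting All Histories under All Strategies

To improve a strategy, one has to evaluate other strategies, and also histories much longer than those in the data. Their probabilities involve products of different matrices, so one characteristic polynomial no longer suffices. We show that the exponent nevertheless stays the same.

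**Definition 2** *A hidden process has $n$ states, an initial distribution $u$, a finite action set $\mathcal U$ and a finite observation set $\mathcal O$. Some observations are terminal and carry known values in $[-1,1]$. After action $a$ in state $i$, the process shows a non-terminal $o$ and moves to $j$ with probability $A_{a,o}(i,j)$. It shows a terminal $o$ and stops with probability $R_{a,o}(i)$.*

*A strategy maps observed histories to actions. The process has horizon at most $H$ if $E(T)\le H$ from every state under every strategy.*

Randomized strategies are mixtures of these, and our bounds cover them by convexity. A chain of Section 2 with finitely many terminal values is a process with one action, in which each step shows the $X_i$ of the state being left.

Consider two processes with the same $\mathcal U$ and $\mathcal O$. Let $P$ and $P'$ be their laws under a strategy $\pi$. Define
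$$\Delta_L=\max_\pi\sum_w|P(w)-P'(w)|,\qquad h_L^2=\max_\pi\sum_w\Big(\sqrt{P(w)}-\sqrt{P'(w)}\Big)^2,$$
where $w$ ranges over walks cut off after $L$ steps. Define $\Delta_\infty$ in the same way for complete walks, with a supremum over $\pi$.

### 5.1 A Construction in Linear Algebra

Fix two $n$-state processes with horizon at most $H$, and let $L\ge2n-1$. Place them side by side in dimension $d=2n$, with block diagonal matrices $A_{a,o}$ and initial row vector $x=(u,-u')$. For an unfinished history $w$, let $A_w$ be the product of its matrices. Then $xA_w\mathbf 1=P(w)-P'(w)$.

We group the steps into blocks of $m$. A *block action* $a$ is a strategy for $m$ steps, and its *outcome* $\sigma$ is the string of observations seen. Let $f_{a,\sigma}$ be the column of probabilities of $\sigma$ from the $d$ states, so that $\sum_\sigma f_{a,\sigma}=\mathbf 1$. For non-terminal $\sigma$, let $A_{a,\sigma}$ be the corresponding matrix product. For a row vector $y$ and a seminorm $\Phi$, put
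$$end_a(y)=\sum_{\sigma\text{ terminal}}|yf_{a,\sigma}|,\qquad(\mathcal T\Phi)(y)=\max_a\sum_{\sigma\text{ non-terminal}}\Phi(yA_{a,\sigma}).$$
The operator $\mathcal T$ maps seminorms to seminorms. It is monotone, subadditive and positively homogeneous. Sums involving $A_{a,\sigma}$ always run over non-terminal $\sigma$. We have
$$\Delta_\infty=\sup_\pi\sum_wend_{\pi(w)}(xA_w),\tag{6}$$
where $w$ ranges over the unfinished histories under $\pi$ that consist of whole blocks.

From now on $k=9\kappa$.

**Lemma 5** *There is a norm with $\|y\|_1\le\|y\|\le2\|y\|_1$ such that, for every block action $a$,*
$$\sum_\sigma\|yA_{a,\sigma}\|\le(1-1/k)\|y\|,\qquad end_a(y)+\sum_\sigma\|yA_{a,\sigma}\|\le\|y\|.\tag{7}$$

**Proof:** Let $\nu(y)=\sup_\pi\sum_w\|yA_w\|_1$. Here the sum is over unfinished histories of all lengths, including the empty one. Then $\nu$ is a norm, and $\nu(y)\le H\|y\|_1$. For a single action $a$, we have $\sum_o\nu(yA_{a,o})\le\nu(y)-\|y\|_1$.

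Set $\|y\|=\|y\|_1+\nu(y)/H$. For one step,
$$\sum_o|yR_{a,o}|+\sum_o\|yA_{a,o}\|\le\|y\|-\|y\|_1/H\le\Big(1-\frac1{2H}\Big)\|y\|.$$
Iterate $m$ times, and use $(1-\frac1{2H})^m\le1-(1+2H/m)^{-1}\le1-1/k$. □

The next lemma replaces the Cayley–Hamilton theorem. As in Arnoldi's reduction of one matrix to Hessenberg form, we build increasing subspaces. We also give each subspace a radius, which bounds how much can leak into it in one block. The point is to choose the subspaces so that short walks control all of the resulting balls.

**Lemma 6** *Let $t\le d-1$. Let $\Phi_0\le\dots\le\Phi_t$ be seminorms with $\mathcal T\Phi_l\le\Phi_{l+1}$ for $l<t$, and let $\delta\ge\Phi_t(x)$. There are an integer $r\le t$, subspaces*
$$\{0\}=E_0\subset E_1=span(x)\subseteq\dots\subseteq E_{r+1},$$
*and numbers $\|x\|=\omega_0\ge\dots\ge\omega_r\ge0$, all positive except possibly the last, with the following properties. Write $dist_j$ for the distance to $E_j$, and let $K_j=\{y\in E_{j+1}:\|y\|\le\omega_j\}$.*

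*(a) $\Phi_{t-j}\le6^j\delta$ on $K_j$, for $j\le r$.*

*(b) $\mathcal T\,dist_j\le\omega_j$ on $K_i$, for $i,j\le r$.*

*(c) Either $\omega_r=0$, or $r=t$ and $\dim E_{t+1}=t+1$.*

**Proof:** When $\omega_i>0$, write $\psi_i=dist_i/\omega_i$. We first record a decomposition. Given $y$, let $y_i$ be a nearest point of $E_i$, so that $y_0=0$. Then $y_{i+1}-y_i$ lies in $E_{i+1}$ and has norm at most $2\,dist_i(y)$. Therefore, if a seminorm $\Phi$ is at most $b_i$ on $K_i$ for each $i<j$,
$$\Phi(y_j)\le2\sum_{i<j}b_i\psi_i(y).\tag{8}$$

We construct the subspaces by induction. For $j=0$, (a) is the assumption on $\delta$, and (b) follows from (7).

Suppose that $1\le j\le t$, and that $E_0,\dots,E_j$ and positive $\omega_0,\dots,\omega_{j-1}$ have been constructed. Let $\omega_j$ be the maximum of $\mathcal T\,dist_j$ on $K_0\cup\dots\cup K_{j-1}$. Since $dist_j\le dist_{j-1}$, we have $\omega_j\le\omega_{j-1}$. Property (b) will hold however $E_{j+1}$ is chosen: on the old balls it holds by definition, and on $K_j$ it follows from (7). If $\omega_j=0$, put $E_{j+1}=E_j$ and stop with $r=j$.

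Otherwise, let $y^*\in K_i$ and the block action $a$ attain the maximum. Put $v_\sigma=y^*A_{a,\sigma}$, so that $\sum_\sigma\psi_j(v_\sigma)=1$. Let $B=\sum_{l<j}6^l$, and consider the seminorm
$$\Psi(y)=\Phi_{t-j}(y)+2\delta\sum_{l<j}6^l\psi_l(y).$$
By (a),
$$\sum_\sigma\Phi_{t-j}(v_\sigma)\le\Phi_{t-j+1}(y^*)\le\Phi_{t-i}(y^*)\le B\delta.$$
By (b), $\sum_\sigma\psi_l(v_\sigma)\le1$ for $l<j$. Hence $\sum_\sigma\Psi(v_\sigma)\le3B\delta$. So some $v_\sigma$ has a multiple $v'$ with
$$\psi_j(v')=1,\qquad\Psi(v')\le3B\delta.$$
Set $E_{j+1}=E_j+span(v')$.

To check (a), write $y\in K_j$ as $sv'+y'$ with $y'\in E_j$. Then $|s|=\psi_j(y)\le1$. For $l<j$ we have $\psi_l(y')\le1+\psi_l(v')$, because $\|y\|\le\omega_j\le\omega_l$. Applying (8) to $y'$ gives
$$\Phi_{t-j}(y)\le\Phi_{t-j}(v')+2\delta\sum_{l<j}6^l\big(1+\psi_l(v')\big)=\Psi(v')+2B\delta\le5B\delta\le6^j\delta .$$
If the construction reaches $j=t$, stop with $r=t$. □

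**Lemma 7** *In the setting of Lemma 6, let $1\le s\le r+1$ and $\omega_{s-1}>0$. The seminorm*
$$U_s=\sum_{j<s}(5k)^{s-1-j}\psi_j$$
*satisfies $U_s(x)=(5k)^{s-1}$ and $\mathcal TU_s\le(1-\frac1{2k})U_s$.*

**Proof:** The first claim holds because $x\in E_1$. Split $y$ as $(y-y_j)+y_j$. Apply (7) to the first part, and (b) with (8) to the second. This gives
$$\mathcal T\psi_j\le(1-1/k)\psi_j+2\sum_{i<j}\psi_i .$$
In the resulting bound on $\mathcal TU_s$, each coefficient of $U_s$ is multiplied by at most $1-\frac1k+\frac2{5k-1}\le1-\frac1{2k}$. □

**Corollary 2** *If $end_a\le6^r\delta$ on $K_i$ for every $a$ and every $i<r$, then*
$$\Delta_\infty\le(5k)^r(6^r\delta+\omega_r).\tag{9}$$

**Proof:** For $r=0$, use $\Delta_\infty\le2\le\|x\|$. Let $r\ge1$. The seminorm $end_a(y)+\sum_\sigma dist_r(yA_{a,\sigma})$ is at most $\|y\|$ by (7). On each $K_i$ with $i<r$ it is at most $6^r\delta+\omega_r$. Splitting $y$ as $(y-y_r)+y_r$ and using (8), we obtain
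$$end_a(y)+\sum_\sigma dist_r(yA_{a,\sigma})\le dist_r(y)+2(6^r\delta+\omega_r)U_r(y).$$

Sum this over the histories in (6), with $y=xA_w$ and $a=\pi(w)$. The sums converge by (7), and the distance terms cancel because $dist_r(x)=0$. Lemma 7 gives $\sum_wU_r(xA_w)\le2k(5k)^{r-1}$, and (9) follows. □

### 5.2 From Short Walks to Complete Walks

**Theorem 3 (Stable Cayley–Hamilton theorem)** *For any two hidden processes with $n$ states and horizon at most $H$, and any $L\ge2n-1$,*
$$\Delta_\infty\le3\,(270\kappa)^{2n-1}\Delta_L .$$

**Proof:** Define $\Phi_0(y)=|y\mathbf 1|$ and
$$\Phi_{l+1}(y)=\max_a\Big(end_a(y)+\sum_\sigma\Phi_l(yA_{a,\sigma})\Big).$$
The triangle inequality gives $\Phi_0\le\Phi_1$, so the sequence increases. Also $\Phi_l(x)=\Delta_{lm}$. Apply Lemma 6 with $t=d-1$ and $\delta=\Delta_L$. For $i<r$ we have $end_a\le\Phi_1\le\Phi_{t-i}$, so Corollary 2 applies.

If $\omega_r>0$, then $r=t$ and $E_{t+1}$ is the whole space. For a coordinate vector $e$, the vector $\omega_te/2$ then lies in $K_t$. By (a), $\omega_t/2\le6^t\delta$. In either case, (9) gives $\Delta_\infty\le3(30k)^t\delta$. □

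**Remark:** The bound does not depend on the numbers of actions and observations. It is sharp up to a factor $C^n$. Indeed, for the chains of Proposition 1 with $r=2n-2$, (4) gives $\Delta_\infty\ge\alpha9^{-r}$ and $\Delta_L\le\alpha n2^r\kappa^{-(2n-1)}$.

The theorem also applies to processes that never stop, such as ordinary hidden Markov models.

**Corollary 3** *For two $n$-state processes without terminal observations, and $L'\ge L\ge2n-1$,*
$$\Delta_{L'}\le3\cdot2^n\,(540\,L'/L)^{2n-1}\Delta_L .$$

**Proof:** Stop both processes independently at each step with probability $1/H$, where $H=2L'/n\ge2$. This does not increase $\Delta_L$. For the stopped processes, $\kappa=2L'/L$ and $\Delta_\infty\ge(1-1/H)^{L'}\Delta_{L'}\ge2^{-n}\Delta_{L'}$. □

Squaring Theorem 3 would give the exponent $4n-2$ for learning. To reach $4n-3$, we use the fact that the last dimension is filled by a martingale, which grows only as the square root of time.

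**Theorem 4** *Under the assumptions of Theorem 3,*
$$\Delta_\infty^2\le C^n\kappa^{4n-3}\,h_L^2\big(1+\log^+(1/h_L)\big),$$
*where the right side is read as $0$ if $h_L=0$.*

**Proof:** By Theorem 3 we may assume $h_L>0$. Let $\mu_a(\sigma)$ be the average of the entries of $f_{a,\sigma}$. Omitting outcomes with $\mu_a(\sigma)=0$, define
$$\chi(y)=\max_a\Big(\sum_\sigma\frac{(yf_{a,\sigma})^2}{\mu_a(\sigma)}\Big)^{1/2}.$$
The Cauchy–Schwarz inequality gives $|y\mathbf 1|\le\chi(y)$ and $end_a(y)\le\chi(y)$. Every entry of $f_{a,\sigma}$ is at most $d\mu_a(\sigma)$, so $\chi(b)\le\sqrt d$ for every probability vector $b$.

*Step 1: The subspaces.* Put $\Phi_0=\chi$, $\Phi_{l+1}=\max(\chi,\mathcal T\Phi_l)$, and $t=d-2$. These seminorms increase. Unrolling the recursion gives $\Phi_t(x)=\sum_w\chi(xA_w)$. Here the $w$ are mutually exclusive unfinished histories of at most $t$ blocks under one strategy.

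Extend each $w$ by a block action attaining $\chi(xA_w)$. Since $P(w\sigma)\le d\mu_a(\sigma)P(w)$, and likewise for $P'$,
$$\chi(xA_w)^2\le2d\,\big(P(w)+P'(w)\big)\sum_\sigma\Big(\sqrt{P(w\sigma)}-\sqrt{P'(w\sigma)}\Big)^2 .$$
The events $w\sigma$ are disjoint and are determined within $L$ steps. Merging outcomes does not increase Hellinger distance. So the Cauchy–Schwarz inequality gives $\Phi_t(x)\le\delta$, where $\delta=2\sqrt d\,h_L$.

Apply Lemma 6. Since $end_a\le\Phi_0$, Corollary 2 applies. If $\omega_r\le4\cdot6^t\sqrt k\,\delta$, then (9) gives $\Delta_\infty\le5(30k)^t\sqrt k\,\delta$. This proves the theorem, because $2t+1=4n-3$.

We may therefore assume that $r=t$, that $E_{t+1}$ is a hyperplane, and that
$$\varepsilon:=6^t\delta/\omega_t<1/(4\sqrt k).$$
By (a), $\chi(y)\le\varepsilon\|y\|$ on $E_{t+1}$.

*Step 2: Vectors of zero mass.* A coordinate vector $e$ has $\chi(e)\ge1$ and $\|e\|\le2$, so it lies outside $E_{t+1}$. Suppose $y\mathbf 1=0$, and write $y=y'+se$ with $y'\in E_{t+1}$. Then
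$$|s|=|y'\mathbf 1|\le\varepsilon(\|y\|+2|s|).$$
Thus $|s|\le2\varepsilon\|y\|$ and $\|y'\|\le2\|y\|$. It follows that
$$\chi(y)\le4\sqrt d\,\varepsilon\|y\|\qquad\text{whenever }y\mathbf 1=0.\tag{10}$$

Now let $y$ be arbitrary, let $b$ be a probability vector, and write $y^\circ=y-(y\mathbf 1)b$. Let $U=U_{t+1}$. We claim that
$$\chi(y^\circ)\le\Lambda\,U(y),\qquad\text{where }\Lambda=16\sqrt d\,6^t\delta.\tag{11}$$
Let $y_{t+1}$ be a nearest point of $E_{t+1}$. By (8), $\chi(y_{t+1})\le2\cdot6^t\delta\,U(y)$. Hence
$$\chi(y_{t+1}^\circ)\le(1+\sqrt d)\chi(y_{t+1})\le4\sqrt d\,6^t\delta\,U(y).$$
The remainder satisfies $\|(y-y_{t+1})^\circ\|\le3\,dist_{t+1}(y)\le3\omega_tU(y)$. By (10) it contributes at most $12\sqrt d\,6^t\delta\,U(y)$. This proves (11).

*Step 3: The martingale.* Fix a strategy and draw a walk from $\bar P=(P+P')/2$. Let $w_l$ be the history after $l$ blocks, frozen at absorption. Then
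$$Z_l=\frac{P(w_l)-P'(w_l)}{\bar P(w_l)}$$
is a bounded martingale with $Z_0=0$. Its limit satisfies $E|Z_\infty|=\sum_w|P(w)-P'(w)|$, summed over complete walks.

Put $Y_l=xA_{w_l}/\bar P(w_l)$ before absorption, and $Y_l=0$ afterwards. Before absorption, $\|Y_l\|_1=2$. By Lemma 7, $U(Y_l)$ is a nonnegative supermartingale, and
$$E\sum_lU(Y_l)\le2k\,U(x).\tag{12}$$
Also $U(Y_l)\le5U(x)/\omega_t\le U(x)/h_L$. Integrating the maximal inequality $prob(\sup_lU(Y_l)>y)\le U(x)/y$ up to this bound gives
$$E\sup_lU(Y_l)\le U(x)\big(1+\log^+(1/h_L)\big).\tag{13}$$

Condition on an unfinished $w_l$, with next block action $a$. Let $b=|Y_l|/2$, taken entrywise. The next outcome has probability $bf_{a,\sigma}$, and
$$Z_{l+1}-Z_l=\frac{Y_l^\circ f_{a,\sigma}}{bf_{a,\sigma}}.$$
Call $\sigma$ *rare* if $bf_{a,\sigma}<\mu_a(\sigma)/2$. Apply (10) to $b$ minus the uniform vector. This gives $\sqrt{\mu_a(\text{rare})}\le32\sqrt d\,\varepsilon\le8\sqrt{d/k}$.

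By (11) and the Cauchy–Schwarz inequality, the increment restricted to rare outcomes has conditional mean absolute value at most $8\sqrt{d/k}\,\Lambda U(Y_l)$. Restricted to the other outcomes, it has conditional second moment at most $2\Lambda^2U(Y_l)^2$.

Center the two parts separately, so that $Z=Z'+Z''$ is a sum of two martingales. For the rare part, (12) gives
$$E|Z'_l|\le32\sqrt{dk}\,\Lambda\,U(x).$$

For the other part, let $s^2$ be the sum of its conditional variances. We use Lenglart's argument [8]. Stopping before this sum exceeds $y^2$ gives
$$prob(|Z''_l|>y)\le prob(s>y)+E\min(s^2/y^2,1).$$
Integration over $y$ yields $E|Z_l''|\le3E(s)$. We have $s^2\le2\Lambda^2\sup_lU(Y_l)\sum_lU(Y_l)$. So (12), (13) and the Cauchy–Schwarz inequality give
$$E|Z''_l|\le6\sqrt k\,\Lambda\,U(x)\big(1+\log^+(1/h_L)\big)^{1/2}.$$
Let $l\to\infty$ and substitute $U(x)=(5k)^t$. The bound holds for every strategy, which proves the theorem. □

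### 5.3 Learning the Whole Process

**Theorem 5** *Let the true process have $n$ states and horizon at most $H$, both known. Take $N$ independent walks of length $L\ge2n-1$ with uniformly random actions. Choose a process of maximum likelihood among those with $n$ states and horizon at most $H$. Its distance from the true process satisfies*
$$E(\Delta_\infty^2)\le C^n\,|\mathcal U|^{L+1}|\mathcal O|\;\frac{\kappa^{4n-3}}N\,\log^2\big(2|\mathcal U||\mathcal O|LN\big).\tag{14}$$

**Proof:** The class is compact, because expected absorption times are increasing limits of continuous functions of the parameters. So a maximizer exists. We bound its Hellinger error by the usual bracketing argument (compare [16]).

There are at most $n_0=2n^2|\mathcal U||\mathcal O|$ parameters. Round each one up to a multiple of $\eta=1/(2n_0(L+1)N^2)$. The rounded parameters define a measure $B$ on walks which dominates the original law. Its total mass is at most $(1+n_0\eta)^{L+1}\le1+N^{-2}$. There are at most $K=(1+1/\eta)^{n_0}$ such measures.

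Let $P$ and $\hat P$ be the true and fitted laws of one walk under random actions. Let $\hat B$ be the rounded version of $\hat P$, and put $a(B)=\sum_w\sqrt{P(w)B(w)}$. For each fixed $B$ with $a(B)>0$, the variable
$$a(B)^{-N}\prod_{i=1}^N\sqrt{B(w_i)/P(w_i)}$$
has mean one, where $w_1,\dots,w_N$ are the data. For $B=\hat B$ the product is at least one. Hence $E(a(\hat B)^{-N})\le K$.

Jensen's inequality and $1-a\le-\log a$ give $E(1-a(\hat B))\le(\log K)/N$. Since $\sqrt{\hat B}\le\sqrt{\hat P}+\sqrt{\hat B-\hat P}$, we also have $a(\hat B)\le a(\hat P)+1/N$. Therefore
$$E\sum_w\Big(\sqrt{P(w)}-\sqrt{\hat P(w)}\Big)^2\le\frac{2(1+\log K)}N.$$

Passing from a strategy to random actions multiplies the probability of each of its walks by a factor of at least $|\mathcal U|^{-L}$, the same in both processes. Thus $E(h_L^2)\le2|\mathcal U|^L(1+\log K)/N$. Finally, the function $h^2(1+\log^+(1/h))$ is increasing, so it is at most $(h^2+N^{-2})(1+\log N)$. Theorem 4 now gives (14). □

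**Corollary 4** *Under the assumptions of Theorem 5, the following hold.*

1. *The fitted process predicts the expected terminal value of every strategy to within $\Delta_\infty$.*
2. *For every strategy and every time, its prediction of $z$ from the history so far has mean absolute error at most $2\Delta_\infty$ relative to the true conditional expectation.*
3. *Let $0<\varepsilon<1$. Up to logarithmic factors, $C^n|\mathcal U|^{2n}|\mathcal O|H^{4n-3}/\varepsilon^2$ walks of length $2n-1$ suffice to find a strategy whose expected suboptimality is at most $\varepsilon$.*

**Proof:** Part 1 follows from $|z|\le1$.

For part 2, let $V(w)$ and $\hat V(w)$ be the true and fitted conditional expectations, with value $0$ where undefined. Then
$$P(w)|V(w)-\hat V(w)|\le|P(w)V(w)-\hat P(w)\hat V(w)|+|P(w)-\hat P(w)|.$$
Over the histories at a fixed time, each term on the right sums to at most $\Delta_\infty$.

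For part 3, take $L=2n-1$, so that $\kappa\le H$. Choose $N$ so that (14) gives $E(\Delta_\infty)\le\varepsilon/3$. A strategy which is $\varepsilon/3$-optimal for the fitted process is $(\varepsilon/3+2\Delta_\infty)$-optimal for the true one, by part 1. □

**Remark:** The star chains are hidden processes with one action and three observations. By the proof of Theorem 2 and part 1 of Corollary 4, no estimator can lower the exponent of $\kappa$ in (14). This lower bound concerns evaluation. We do not claim that the same exponent is necessary merely to find a good strategy.
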